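\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\hSig}{\widehat{\Sig}}
\newcommand{\hC}{\widehat{\bC}}
\newcommand{\hF}{\widehat{\bF}}
\newcommand{\oF}{\bar{\bF}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Vk}{\mathcal{V}_k}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\kmax}{\kappa_{\max}}

\begin{document}

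\title{Risk Bounds for Subgraph Filter Learning:\\ A Short Proof by Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subgraph filter learning (SFL) fits a filter that sees only some of the nodes of a graph to the output of a mapping on the whole graph. Zhang, Ji, Zhao, Wen, and Tay split the risk of ridge-regularized SFL over $k$-hop filters into four terms and bounded each of them. We give a short, self-contained proof of these bounds. Two follow by comparison with a truncated matrix. The other two follow from one inequality, which bounds the error of a filter by its residual in the population normal equations. No Gram matrix in filter coordinates, Schur complement, or spectral estimate for a random matrix is needed. The proof gives explicit constants and an explicit sample size, and it replaces a factor of the filter-space dimension by the size of the largest $k$-hop neighborhood. We also point out that the first bound must be read with the noise-free risk, which leaves the overall guarantee intact.
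\end{abstract}

\section{Introduction}\label{sec:intro}

A graph filter usually takes the signal at every node as its input. When only a node subset $U$ is accessible, one may instead learn a filter on $U$ that reproduces the ambient output there as closely as possible. Zhang \emph{et al.}~\cite{ZJZWT} call this problem subgraph filter learning (SFL).

Their main result, formed by the two theorems of \cite[Sec.~IV]{ZJZWT}, concerns ridge regression over the $m$-dimensional space of filters that couple only nodes at most $k$ hops apart. It bounds the prediction risk by a sum of intrinsic, approximation, regularization, and estimation errors, and then bounds each of the four. The intrinsic error is evaluated through a Schur complement. The ridge analysis passes to an orthonormal basis of the filter space, establishes two lemmas on the resulting $m\times m$ Gram matrix and response vector, and controls the norms of inverse Gram matrices.

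These steps can be avoided, because the normal equations never have to be solved. It is enough to substitute a filter into them and measure the residual. Our contributions are the following:
\begin{itemize}
\item We obtain both ridge bounds from a single residual inequality, applied to three filters. The zero filter gives the size of the population ridge solution. That solution gives the regularization error. The learned filter gives the estimation error, and the only probabilistic input is a tail bound for scalar averages, which we prove.

\item We bound the intrinsic and approximation errors by testing one truncated matrix each, without evaluating either error.

\item The shorter argument yields somewhat more. The factor $m$ in the second term of the estimation bound becomes the largest neighborhood size $\Delta\le m$. The sample size is explicit, and the bound holds for all regularization parameters at once. Graph stationarity is not used.
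\end{itemize}

\subsection{Related Work}

\subsubsection{Subgraph filter learning}
The model, the decomposition, and the form of the four bounds are due to \cite{ZJZWT}. We keep its Pythagorean proof of the decomposition, its splitting of the ambient mapping into a linear part and an orthogonal remainder, and its block formula for the oracle filter. The last three bounds are proved there in a supplement that was not available to us. Our comparisons therefore refer to the main text of \cite{ZJZWT}, and individual steps below, such as truncation or scalar concentration, may also occur in that supplement.

\subsubsection{Random-design ridge regression}
Hsu \emph{et al.}~\cite{HKZ} derive high-probability bounds using matrix concentration. Mourtada and Rosasco~\cite{MR} give an elementary analysis based on exchangeability and operator convexity. Their bound is in expectation and requires a bounded design and a well-specified linear model, so it does not cover the present setting. The closest in method is the work of Smale and Zhou~\cite{SZ}, who substitute the population solution into the empirical equations. The resulting bound, for bounded data, grows as the inverse of the regularization parameter. We substitute in the opposite direction, where a lower bound on the curvature is already part of the model.

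\subsubsection{Residual bounds and banded moments}
Our tools are classical. Lemma~\ref{lma:residual} is the quadratic case of the gradient bound for strongly convex functions \cite[Sec.~9.1.2]{BV}. Absorbing a small multiple of the unknown error is standard in the perturbation theory of linear systems \cite[Ch.~7]{Higham}. Lemma~\ref{lma:moments} is Bernstein's argument for products of sub-Gaussian variables \cite[Secs.~2.7--2.8]{Ver}. Entrywise control of sample moments is combined with sparsity in covariance banding \cite{BL}, in its graph-distance version \cite{Bien}, and in the analysis of the Lasso \cite{vdGB}. What we add is the reduction of the SFL bounds to these few facts.

\emph{Organization of the paper.} Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:residual} proves the residual inequality. Section~\ref{sec:bounds} states the risk bounds and matches them with those of \cite{ZJZWT}. Section~\ref{sec:conclusion} concludes. All remaining proofs are given in full in Appendix~\ref{sec:proofs}.

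\emph{Notations.} Node sets in subscripts select subvectors and submatrices, and $\bS_{u\cdot}$ is row $u$ of $\bS$. We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_F$ for the Frobenius inner product and norm, $\norm{\bS}_1$ for the largest absolute column sum, and $\norm{\bS}_{\max}$ for the largest absolute entry. A maximum over the empty set is zero. The sub-Gaussian norm of a scalar random variable is $\norm{g}_{\psi_2}=\inf\{s>0:\E e^{g^2/s^2}\le2\}$.

\section{The Subgraph Filter Learning Problem}\label{sec:problem}

This section recalls the population and empirical problems of \cite{ZJZWT}. An example then shows why two notions of risk must be kept apart.

\subsection{Problem Formulation}

Consider a graph $G$ with node set $V$ and shortest-path distance $d_G$, and a nonempty subset $U\subseteq V$. Put $N=|V|$ and $N_0=|U|$. The input $\bx$ and output $\by=f(\bx)+\bw$ are random vectors in $\mathbb{R}^N$. Throughout, $\bx$, $f(\bx)$, and the noise $\bw$ are square-integrable, and
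\begin{equation}\label{eq:model}
\bM:=\E[\bx\bx\T]\succ\bzero,\quad
\E[\bw\bx\T]=\E[\bw f(\bx)\T]=\bzero .
\end{equation}
Let $\kmin$ and $\kmax$ be the extreme eigenvalues of $\bM$. For $W\subseteq V$ and any matrix $\bS$ with columns indexed by $W$, the Rayleigh bounds for each zero-padded row give
\begin{equation}\label{eq:rayleigh}
\kmin\norm{\bS}_F^2\le\E\norm{\bS\bx_W}_2^2\le\kmax\norm{\bS}_F^2 .
\end{equation}
Set $\bJ:=\E[f(\bx)\bx\T]\bM^{-1}$ and
\begin{gather*}
\Sig:=\bM_{UU},\qquad \bC:=\E[\by_U\bx_U\T]=(\bJ\bM)_{UU},\\
\norm{\bS}_{\Sig}^2:=\E\norm{\bS\bx_U}_2^2=\langle\bS\Sig,\bS\rangle .
\end{gather*}

A subgraph filter is a matrix $\bF\in\mathbb{R}^{U\times U}$. Its risk and its \emph{noise-free risk} are
\begin{align*}
\calR(\bF)&:=\E\norm{\by_U-\bF\bx_U}_2^2,\\
\calR_0(\bF)&:=\E\norm{f(\bx)_U-\bF\bx_U}_2^2 .
\end{align*}
By \eqref{eq:model}, $\calR=\calR_0+\E\norm{\bw_U}_2^2$, so the two have the same minimizers. The unconstrained minimizer is the \emph{oracle filter}
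\begin{equation}\label{eq:oracle}
\bF^*=\bC\Sig^{-1}=\bJ_{UU}+\bJ_{UU^c}\bM_{U^cU}\Sig^{-1}.
\end{equation}

Fix $k\ge0$ and let $\Omega:=\{(u,v)\in U\times U:d_G(u,v)\le k\}$. The space $\Vk$ of \emph{$k$-hop filters} consists of the matrices that vanish outside $\Omega$. Its dimension and the largest neighborhood size are
\[
m:=|\Omega|,\qquad \Delta:=\max_{u\in U}|\{v:(u,v)\in\Omega\}| .
\]
Since $\Omega$ contains the diagonal, $1\le\Delta\le N_0\le m$. For $\eta\ge0$, the population ridge filter is
\[
\oF_\eta:=\operatorname*{arg\,min}_{\bF\in\Vk}\big\{\calR(\bF)+\eta\norm{\bF}_F^2\big\}.
\]

\subsection{Empirical Optimization}

Given $\eta>0$ and independent copies $(\bx^i,\by^i)$, $1\le i\le n$, of $(\bx,\by)$, the learned filter is
\[
\hF_\eta:=\operatorname*{arg\,min}_{\bF\in\Vk}
\Big\{\frac1n\sum_{i=1}^n\norm{\by_U^i-\bF\bx_U^i}_2^2+\eta\norm{\bF}_F^2\Big\}.
\]
It depends on the data through the sample moments
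\[
\hSig:=\frac1n\sum_{i=1}^n\bx_U^i(\bx_U^i)\T,\qquad
\hC:=\frac1n\sum_{i=1}^n\by_U^i(\bx_U^i)\T .
\]
Risks and norms involving $\hF_\eta$ are evaluated with the training set held fixed. In \cite{ZJZWT}, the filters $\oF_0$, $\oF_\eta$, and $\hF_\eta$ are written $\oF_m$, $\oF_{m,\eta}$, and $\hF^{(n)}_{m,\eta}$.

\subsection{An Example: Pure Noise}\label{subsec:noise}

Let $f=0$, and let $\bx$ and $\bw$ be independent standard Gaussian vectors. Then $\bJ=\bzero$ and $\bF^*=\bzero$, so $\calR_0(\bF^*)=0$ while $\calR(\bF^*)=N_0$. The upper bound on the intrinsic error in \cite{ZJZWT}, restated in Theorem~\ref{thm:bounds}(i), equals zero here. It therefore cannot hold for $\calR(\bF^*)$, for which it is printed. The quantity that its proof in \cite{ZJZWT} estimates is $\calR_0(\bF^*)$. We use $\calR_0(\bF^*)$ in the decomposition as well, so the combined guarantee acquires no extra noise term.

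\section{Residuals of $k$-Hop Filters}\label{sec:residual}

In this section, we write the normal equations as matrix identities and show that their residual controls the error.

\subsection{Normal Equations}

Let $\Pi$ set the entries outside $\Omega$ to zero. This is the Frobenius-orthogonal projection onto $\Vk$. Define the \emph{residual} of $\bF\in\Vk$ as
\[
\rho_\eta(\bF):=\Pi(\bC-\bF\Sig)-\eta\bF .
\]
Since $\calR(\bF)=\E\norm{\by_U}_2^2-2\langle\bC,\bF\rangle+\langle\bF\Sig,\bF\rangle$, the population objective has gradient $-2\rho_\eta$ on $\Vk$. The empirical objective has the same form with $\hC$ and $\hSig$. Both are strictly convex quadratics, and their unique minimizers satisfy
\begin{equation}\label{eq:normal}
\eta\oF_\eta=\Pi(\bC-\oF_\eta\Sig),\qquad
\eta\hF_\eta=\Pi(\hC-\hF_\eta\hSig).
\end{equation}

\subsection{The Residual Inequality}

\begin{Lemma}\label{lma:residual}
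For every $\eta\ge0$ and $\bF\in\Vk$,
\[
\norm{\oF_\eta-\bF}_F\le\frac{\norm{\rho_\eta(\bF)}_F}{\kmin+\eta},\quad
\norm{\oF_\eta-\bF}_{\Sig}^2\le\frac{\norm{\rho_\eta(\bF)}_F^2}{\kmin+\eta}.
\]
\end{Lemma}

\begin{proof}
Put $\bD=\oF_\eta-\bF\in\Vk$. By \eqref{eq:normal}, $\rho_\eta(\bF)=\Pi(\bD\Sig)+\eta\bD$. Hence, by \eqref{eq:rayleigh} and Cauchy--Schwarz,
\begin{align*}
(\kmin+\eta)\norm{\bD}_F^2
&\le\norm{\bD}_{\Sig}^2+\eta\norm{\bD}_F^2\\
&=\langle\rho_\eta(\bF),\bD\rangle
\le\norm{\rho_\eta(\bF)}_F\norm{\bD}_F .
\end{align*}
The two ends give the first claim. Inserting it into $\norm{\bD}_{\Sig}^2\le\norm{\rho_\eta(\bF)}_F\norm{\bD}_F$ gives the second.
\end{proof}

Lemma~\ref{lma:residual} is deterministic, so $\bF$ may depend on the training data.

\section{Performance Risk Bounds}\label{sec:bounds}

Only the estimation error needs a hypothesis beyond \eqref{eq:model}.

\begin{Assumption}\label{asm:tails}
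The constants $K_x:=\max_{u\in U}\norm{x_u}_{\psi_2}$ and $K_y:=\max_{u\in U}\norm{y_u}_{\psi_2}$ are finite.
\end{Assumption}

The hypotheses of \cite{ZJZWT} imply ours. There, $\bM\succ\bzero$, and $\bw$ is centered and uncorrelated with $\bx$ and $f(\bx)$, which gives \eqref{eq:model}. Moreover, $\bx$ and $\bw$ are sub-Gaussian and $\norm{f(\bx)}_2\le L_f\norm{\bx}_2$. Thus $|y_u|\le L_f\sum_{v\in V}|x_v|+|w_u|$ is sub-Gaussian too.

\begin{Lemma}\label{lma:moments}
Let Assumption~\ref{asm:tails} hold and let $0<t\le2$. With probability at least $1-4N_0^2e^{-nt^2/4}$,
\begin{equation}\label{eq:event}
\norm{\hC-\bC}_{\max}\le K_xK_yt,\quad
\norm{\hSig-\Sig}_{\max}\le K_x^2t .
\end{equation}
\end{Lemma}

The event \eqref{eq:event} concerns individual entries only, and it involves neither $k$ nor $\eta$. We now state the decomposition.

\begin{Theorem}[Risk decomposition]\label{thm:decomp}
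For every $\eta>0$ and every training set,
\begin{multline*}
\calR_0(\hF_\eta)\le\calR_0(\bF^*)+\norm{\bF^*-\oF_0}_{\Sig}^2\\
+2\norm{\oF_0-\oF_\eta}_{\Sig}^2+2\norm{\oF_\eta-\hF_\eta}_{\Sig}^2 .
\end{multline*}
\end{Theorem}

As $\calR_0\le\calR$, this implies the version in \cite{ZJZWT}, whose first term is $\calR(\bF^*)$. The four terms are bounded through the same quantities as in that paper:
\begin{itemize}
\item $\sigma_U^2:=\E\norm{(f(\bx)-\bJ\bx)_U}_2^2$, the energy of the nonlinear part of $f$ on $U$;
\item $N_{>k}:=N_0^2-m$, the number of ordered pairs in $U$ at distance greater than $k$;
\item $s_\partial:=\norm{\bJ_{UU^c}}_{\max}$, the largest coupling to an unobserved node;
\item $s_c:=\max_{(u,v)\in(U\times U)\setminus\Omega}|\bJ_{uv}|$, the largest coupling between distant observed nodes;
\item $\Theta_\eta:=\norm{\Pi\bC}_F/(\kmin+\eta)$, in which $\norm{\Pi\bC}_F^2=\sum_{(u,v)\in\Omega}(\bJ\bM)_{uv}^2$.
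\end{itemize}

\begin{Theorem}\label{thm:bounds}
The terms in Theorem~\ref{thm:decomp} obey the following bounds.
\begin{enumerate}
\item[(i)] Intrinsic error:
\[
\calR_0(\bF^*)\le\sigma_U^2+\kmax|U||U^c|s_\partial^2 .
\]
\item[(ii)] Approximation error:
\begin{multline*}
\norm{\bF^*-\oF_0}_{\Sig}^2\\
\le\kmax N_{>k}\big(s_c+s_\partial\norm{\bM_{U^cU}\Sig^{-1}}_1\big)^2 .
\end{multline*}
\item[(iii)] Regularization error:
\[
\norm{\oF_0-\oF_\eta}_{\Sig}^2
\le\frac{\eta^2\sum_{(u,v)\in\Omega}(\bJ\bM)_{uv}^2}{\kmin(\kmin+\eta)^2}.
\]
\item[(iv)] Estimation error: let Assumption~\ref{asm:tails} hold, let $\beta\in(0,1)$, and suppose that
\begin{equation}\label{eq:n}
n\ge16\,(\Delta K_x^2/\kmin)^2\log(4N_0^2/\beta).
\end{equation}
With probability at least $1-\beta$, for all $\eta>0$,
\begin{multline*}
\norm{\oF_\eta-\hF_\eta}_{\Sig}
\le\frac{2\sqrt{\kmax}}{\kmin/2+\eta}\sqrt{\frac{\log(4N_0^2/\beta)}{n}}\\
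\times\big(K_xK_y\sqrt m+K_x^2\Delta\,\Theta_\eta\big).
\end{multline*}
\end{enumerate}
\end{Theorem}

Bounds (i)--(iii) are those of \cite{ZJZWT}, with (i) read as in Section~\ref{subsec:noise}. The estimation bound of \cite{ZJZWT} is stated for sufficiently large $n$, with right-hand side
\begin{multline}\label{eq:original}
\frac{\sqrt{\kmax}}{\kmin/2+\eta}\bigg[\mathcal{O}\bigg(\sqrt{\frac{m\log(m/\beta)}{n}}\bigg)\\
+\mathcal{O}\bigg(m\sqrt{\frac{\log(m/\beta)}{n}}\bigg)\Theta_\eta\bigg].
\end{multline}
Whenever $m/\beta\ge2$, we have $4N_0^2/\beta\le(m/\beta)^4$. Since $\Delta\le m$, bound (iv) then gives \eqref{eq:original} with constants $4K_xK_y$ and $4K_x^2$. The degenerate case $m=1$, $\beta>1/2$ is covered by Remark~\ref{rmk:single}.

The gain from $m$ to $\Delta$ can be large. On a cycle with $U=V$ and $N\ge2k+1$, we have $m=(2k+1)N$ but $\Delta=2k+1$. For fixed $k$ and $K_x^2/\kmin$, the threshold \eqref{eq:n} then grows only logarithmically with $N$.

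\begin{Remark}
The first constant in \eqref{eq:original} has to reflect the size of the output, as $K_y$ does. Take $U=\{u\}$, $\bw=\bzero$, a standard Gaussian $\bx$, and $f(\bx)=\norm{\bx}_2\mathbf{e}_u$, where $\mathbf{e}_u$ is the coordinate vector of $u$. Then $L_f=1$, $\oF_\eta=0$, and $\Theta_\eta=0$. Yet $\sqrt n\,\hF_\eta$ is asymptotically normal with variance $(N+2)/(1+\eta)^2$. Hence no constant determined only by $L_f$ and the sub-Gaussian norms of $\bx$ and $\bw$ can serve.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

The SFL risk bounds of Zhang \emph{et al.} follow from two truncations, one residual inequality, and a scalar tail bound. Substituting the learned filter into the population equations removes the need to invert a sample matrix or estimate its spectrum. The graph enters only through the support $\Omega$, so the proof applies unchanged to any prescribed support that contains the diagonal. We have not tried to optimize the dependence of the sample size on $\Delta$.

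\appendices

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lma:moments}]
Each of the $2N_0^2$ entries of $\hC$ and $\hSig$ is an average of $n$ independent copies of a product $y_ux_v$ or $x_ux_v$. Divide the factors by $K_y$ or $K_x$, as appropriate. (If $K_y=0$, then $\hC=\bC=\bzero$ almost surely, and only $\hSig$ remains.) The product becomes $\xi=gh$ with $\E e^{g^2}\le2$ and $\E e^{h^2}\le2$, so
\[
\E e^{|\xi|}\le\E e^{(g^2+h^2)/2}\le\tfrac12\E\big[e^{g^2}+e^{h^2}\big]\le2 .
\]
For $|\lambda|\le1$, the exponential series gives $e^{\lambda\xi}\le1+\lambda\xi+\lambda^2(e^{|\xi|}-1)$. Therefore
\[
\E e^{\lambda\xi}\le1+\lambda\E\xi+\lambda^2\le e^{\lambda\E\xi+\lambda^2}.
\]
For the average $\bar\xi$ of $n$ copies, Markov's inequality applied to $e^{n\lambda(\bar\xi-\E\xi)}$ with $\lambda=\pm t/2$ yields
\[
\mathbb{P}\big(|\bar\xi-\E\xi|>t\big)\le2e^{-nt^2/2+nt^2/4}=2e^{-nt^2/4}.
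\]
A union bound over the entries finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
The random vectors $\bF^*\bx_U$ and $\oF_0\bx_U$ are the orthogonal projections of $f(\bx)_U$, in $L^2$, onto the outputs of all filters and of all $k$-hop filters, respectively. By Pythagoras,
\begin{align}
\calR_0(\bF)&=\calR_0(\bF^*)+\norm{\bF^*-\bF}_{\Sig}^2
&&\text{for all }\bF,\label{eq:pyth1}\\
\calR_0(\bF)&=\calR_0(\oF_0)+\norm{\oF_0-\bF}_{\Sig}^2
&&\text{for }\bF\in\Vk .\label{eq:pyth2}
\end{align}
Take $\bF=\hF_\eta$ in \eqref{eq:pyth2} and $\bF=\oF_0$ in \eqref{eq:pyth1}. Then split $\oF_0-\hF_\eta$ at $\oF_\eta$, using $\norm{a+b}^2\le2\norm{a}^2+2\norm{b}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
\emph{(i)} Compare $\bF^*$ with the truncation $\bJ_{UU}$, whose prediction error is $(f(\bx)-\bJ\bx)_U+\bJ_{UU^c}\bx_{U^c}$. The two summands are orthogonal in $L^2$, because $\E[(f(\bx)-\bJ\bx)\bx\T]=\bzero$ by the definition of $\bJ$. So \eqref{eq:rayleigh} gives
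\[
\calR_0(\bF^*)\le\calR_0(\bJ_{UU})\le\sigma_U^2+\kmax\norm{\bJ_{UU^c}}_F^2 .
\]
The last matrix has $|U||U^c|$ entries, each at most $s_\partial$ in absolute value.

\emph{(ii)} By \eqref{eq:pyth1}, $\oF_0$ is the point of $\Vk$ nearest to $\bF^*$ in $\norm{\cdot}_{\Sig}$. Comparing it with the truncation $\Pi\bF^*$ and using \eqref{eq:rayleigh} gives
\[
\norm{\bF^*-\oF_0}_{\Sig}^2\le\kmax\norm{\bF^*-\Pi\bF^*}_F^2 .
\]
Only the $N_{>k}$ entries outside $\Omega$ contribute. By \eqref{eq:oracle}, each is at most $s_c+s_\partial\norm{\bM_{U^cU}\Sig^{-1}}_1$ in absolute value.

\emph{(iii)} The zero filter has residual $\rho_\eta(\bzero)=\Pi\bC$, so Lemma~\ref{lma:residual} gives
\begin{equation}\label{eq:size}
\norm{\oF_\eta}_F\le\Theta_\eta .
\end{equation}
By \eqref{eq:normal}, $\rho_0(\oF_\eta)=\eta\oF_\eta$. The same lemma, with regularization parameter $0$, now gives the claim:
\[
\norm{\oF_0-\oF_\eta}_{\Sig}^2\le\eta^2\Theta_\eta^2/\kmin .
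\]

\emph{(iv)} Put $t=2\sqrt{\log(4N_0^2/\beta)/n}$, so that \eqref{eq:n} reads $\Delta K_x^2t\le\kmin/2$. For $u\in U$, the inequality $1+z\le e^z$ gives $\kmin\le\E x_u^2\le K_x^2$. Hence $t\le1/2$, and by Lemma~\ref{lma:moments} the event \eqref{eq:event} has probability at least $1-\beta$. We work on this event, with any $\eta>0$.

By \eqref{eq:normal}, the learned filter has residual
\[
\rho_\eta(\hF_\eta)=\Pi(\bC-\hC)+\Pi\big(\hF_\eta(\hSig-\Sig)\big).
\]
The first term has at most $m$ nonzero entries, so its Frobenius norm is at most $\sqrt m\,K_xK_yt$. Row $u$ of the second term has at most $\Delta$ nonzero entries, each bounded in absolute value by
\[
K_x^2t\sum_{v:(u,v)\in\Omega}|(\hF_\eta)_{uv}|
\le K_x^2t\sqrt\Delta\,\norm{(\hF_\eta)_{u\cdot}}_2 .
\]
The second term thus has Frobenius norm at most $\Delta K_x^2t\norm{\hF_\eta}_F$.

Let $\delta=\norm{\oF_\eta-\hF_\eta}_F$. By \eqref{eq:size}, $\norm{\hF_\eta}_F\le\Theta_\eta+\delta$, and Lemma~\ref{lma:residual} yields
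\[
(\kmin+\eta)\,\delta\le\sqrt m\,K_xK_yt+\Delta K_x^2t\,(\Theta_\eta+\delta).
\]
The coefficient of $\delta$ on the right is at most $\kmin/2$. Moving that term to the left leaves
\[
(\kmin/2+\eta)\,\delta\le t\,\big(K_xK_y\sqrt m+K_x^2\Delta\,\Theta_\eta\big).
\]
Finally, $\norm{\oF_\eta-\hF_\eta}_{\Sig}\le\sqrt{\kmax}\,\delta$ by \eqref{eq:rayleigh}.
\end{proof}

\begin{Remark}[A single node]\label{rmk:single}
Theorem~\ref{thm:bounds} includes the case $m=1$, but there the factor $\log(m/\beta)$ in \eqref{eq:original} vanishes as $\beta\to1$. That form still holds for large $n$. The event \eqref{eq:event} now involves just two normalized products $\xi$, each with $\E\xi^2\le2(\E e^{|\xi|}-1)\le2$. By the central limit theorem, the two deviations $\sqrt n(\bar\xi-\E\xi)$ converge jointly to a centered planar Gaussian vector with covariance at most $4\mathbf{I}$. The length of this vector is at least $s$ with probability at most $e^{-s^2/8}$. With $t=4\sqrt{\log(1/\beta)/n}$, the failure probability of \eqref{eq:event} therefore has limit superior at most $\beta^2<\beta$. Also $K_x^2t\le\kmin/2$ for large $n$, so the proof of (iv) gives \eqref{eq:original} with the same constants $4K_xK_y$ and $4K_x^2$.
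\end{Remark}

\begin{thebibliography}{10}

\bibitem{ZJZWT}
P.~Zhang, F.~Ji, Y.~Zhao, B.~Wen, and W.~P. Tay, ``Filter learning for subgraphs: Algebras and performance risk bounds,'' arXiv:2607.21263, 2026.

\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang, ``Random design analysis of ridge regression,'' \emph{Found. Comput. Math.}, vol.~14, no.~3, pp. 569--600, 2014.

\bibitem{MR}
J.~Mourtada and L.~Rosasco, ``An elementary analysis of ridge regression with random design,'' arXiv:2203.08564, 2022.

\bibitem{SZ}
S.~Smale and D.-X. Zhou, ``Learning theory estimates via integral operators and their approximations,'' \emph{Constr. Approx.}, vol.~26, no.~2, pp. 153--172, 2007.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{Higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed. SIAM, 2002.

\bibitem{Ver}
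R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{BL}
P.~J. Bickel and E.~Levina, ``Regularized estimation of large covariance matrices,'' \emph{Ann. Statist.}, vol.~36, no.~1, pp. 199--227, 2008.

\bibitem{Bien}
J.~Bien, ``Graph-guided banding of the covariance matrix,'' arXiv:1606.00451, 2016.

\bibitem{vdGB}
S.~A. van~de Geer and P.~B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' \emph{Electron. J. Statist.}, vol.~3, pp. 1360--1392, 2009.

\end{thebibliography}

\end{document}
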